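# Long Queues Hide the Traffic Mode: The Limiting Stability Region of Signal Control with Noisy Queue Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-pressure rules that act on estimated traffic states are known to be stable when the service reserve exceeds a loss caused by estimation error. This paper determines how much of that loss any controller can avoid. We study store-and-forward networks with positive Poisson demand, in which saturation flows and turning ratios follow a finite hidden mode that is redrawn every $\tau$ slots on average. The controller may withhold any green. It sees only a mode-dependent estimate of these parameters and queue readings with independent, continuously distributed relative errors.

We construct a region $\mathcal D^\star$ that does not depend on the noise level. Outside its closure, queues grow linearly under every controller, for every positive noise level and every $\tau$. Every demand in $\mathcal D^\star$ is stabilizable for large $\tau$. With exact readings, the latter holds throughout the interior of the physical region, so the limiting capacity can be discontinuous at zero noise.

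The region can be nonconvex. On two intersections, joint queue, routing and service errors can destroy all but an arbitrarily small fraction of capacity, although removing any one of the three restores it for large $\tau$. Without routing, the worst-case retained fraction is exactly one half. At an intersection with $n$ conflicting movements, regret-based max-pressure can fall short of $\mathcal D^\star$ by a factor arbitrarily close to $n$.

## 1 Introduction

Max-pressure (MP) control stabilizes a signalized network throughout the interior of its physical demand region when queues, turning ratios and saturation flows are known (Tassiulas and Ephremides, 1992; Varaiya, 2013). Tan, Hu and Wang (2026) let all three be uncertain, with multiplicative queue errors. Their regret-based controllers are stable when a conditional service reserve exceeds an uncertainty coefficient. This condition is only sufficient. It leaves open whether a better controller could recover the missing capacity.

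There is a natural reason to expect that it could. If service and routing conditions persist, a controller can learn them by watching how queues respond to green time, and small zero-mean reading errors should average out. The difficulty is that a relative error grows with the queue, while the response to green time does not. A long queue therefore reveals almost nothing before conditions change again. The information available to the controller depends on the backlog that it is trying to remove.

Related work treats the two sides of this difficulty separately. With exact queues, Pantelidou, Ephremides and Tits (2009) characterize stability under imperfect channel estimates. Li and Neely (2010) and Jagannathan et al. (2013) study hidden Markov channels learned from transmission feedback. Asanjarani and Nazarathy (2016) compare observation schemes, including exact queue observation, for one queue with two hidden servers. With known service, Xu and Zhong (2019) show that sending queue information through a noisy channel costs no capacity when the receiver has unlimited memory. In these models, the quality of information about service does not deteriorate with congestion. We are not aware of an earlier characterization for the combined problem.

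This paper gives one for a hidden-mode instance of the model of Tan et al., specified in Assumptions 1 and 2. Its contributions are as follows.

- **A converse for all controllers.** For any positive noise level, demand outside the closure of an explicitly defined region $\mathcal D^\star$ causes linear queue growth almost surely. Memory, randomization and knowledge of the model do not help.

- **A matching controller.** Every demand in $\mathcal D^\star$ is strongly stabilizable when the mode is sufficiently persistent. The controller deliberately keeps some queues short and uses them as sensors.

- **A limit on pressure-based rules.** At an isolated intersection that serves one movement at a time, the regret-based rules cannot benefit from such learning. Neither can exact maximization of conditional expected pressure.

- **Examples that measure the gaps.** The unavoidable loss can be nearly total with routing, and is at most one half without it, which is tight. Some stabilizable demands cannot be covered by watching any fixed proper subset of the queues.

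The converse builds on the fluid approach to instability (Meyn, 1995; Dai, 1996). Its induction over sets of short queues is inspired by the ergodic faces of Fayolle, Malyshev and Menshikov (1995). Those methods concern a given dynamics, whereas here every controller must be covered.

Section 2 sets up the model, and Section 3 defines $\mathcal D^\star$. Section 4 states the stability results, Section 5 works out the examples, and Section 6 concludes. The appendices contain the longer proofs.

## 2 Signal Control under Uncertain Traffic States

Throughout, $\|\cdot\|$ is the maximum norm, $\preceq$ and $\prec$ are componentwise, and $q_U$ is the restriction of $q$ to $U$.

### 2.1 Network and traffic dynamics

The movements are $\mathcal M=\{1,\dots,n\}$, and the network phases form a set $\mathcal S\subseteq\{0,1\}^n$. In mode $x$, movement $m$ has saturation service $c_m(x)\in(0,\bar c]$. The routing matrix $R(x)=[r_{ab}(x)]$ is row-substochastic with zero diagonal. With mode $X(t)$ and phase $s(t)$, the real-valued queues evolve from a fixed $Q(0)$ by

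$$
Q(t+1)=Q(t)+A(t)-[I-R^\top(X(t))]D(t),\qquad D_m(t)=\min\{Q_m(t),c_m(X(t))s_m(t)\}.
$$

The net-service matrix is $N(x)=[I-R^\top(x)]\operatorname{diag}(c(x))$. Its row $b$ lists the service $c_b$ of queue $b$ and, with negative signs, the inflows $c_ar_{ab}$ to it.

**Assumption 1 (Network primitives).** The set $\mathcal S$ contains every unit vector and is closed under turning greens to red. The mode takes finitely many values. In each slot it is redrawn from a law $\pi$ with probability $1/\tau$, where $\tau\ge1$, and otherwise it is kept. The arrivals $A_m(t)$ are independent Poisson variables with means $\lambda_m>0$.

### 2.2 Estimated traffic state and controllers

**Assumption 2 (Observations).** Before choosing $s(t)$, the controller receives $y(X(t))$ and

$$
\widehat Q_m(t)=[1+\eta\zeta_m(t)]Q_m(t),\qquad 0\le\eta<1 .
$$

Here $y$ is a given function of the mode. The $\zeta_m(t)$ are i.i.d., with mean zero and a density on $[-1,1]$. Modes, arrivals and reading errors are mutually independent.

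The signal $y$ represents the estimates $(\widehat R,\widehat C)$, and may range from exact to constant. Thus routing and service residuals are persistent, while the queue residual is $\eta\zeta$. We write $\chi=(1+\eta)/(1-\eta)$.

A *controller* is any randomized function of current and past observations. It may be centralized and may know all model parameters. It is *strongly stabilizing* if $\limsup_T T^{-1}\sum_{t<T}\mathbb E\|Q(t)\|<\infty$. We let $\mathcal F_t$ denote the full history, including $X(t)$ and $Q(t)$, just before the reading at time $t$.

## 3 Watched Queues and Recoverable Sets

### 3.1 Service available from a watched set

Watching the queues in $U\subseteq\mathcal M$ can reveal the rows $N_U(x)$. Put $f_U(x)=(y(x),N_U(x))$ and

$$
\Lambda(U)=\Big\{\sum_x\pi(x)N(x)\sigma(x):\ \sigma(x)\in\operatorname{co}\mathcal S\text{ depends on }x\text{ only through }f_U(x)\Big\}.
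$$

These sets are compact and convex, and they increase with $U$. Let $\mathcal D(U)$ be the set of $\lambda\succ0$ with $\lambda\prec z$ for some $z\in\Lambda(U)$. Define $\overline{\mathcal D}(U)$ in the same way with $\lambda\preceq z$. For positive demands, the physical region of Tan et al. is $\overline{\mathcal D}(\mathcal M)$, and its strict interior is $\mathcal D^\circ_{\rm phy}=\mathcal D(\mathcal M)$.

### 3.2 Recoverable sets

A set of queues can serve as sensors only while they are short. Random fluctuations eventually make them long, so the controller must also be able to shorten them again without their help. This leads to a recursive definition.

Fix $\lambda$. A *$U$-move* takes a point $q\in\mathbb R^n_+$ with $q_U=0$ to

$$
(q+t(\lambda-z))^+,\qquad\text{where } t\ge0,\quad z\in\Lambda(U),\quad z_U\succeq\lambda_U .
$$

**Definition 1 (Recoverable set).** The empty set is recoverable. Let $S\ne\emptyset$. Call a subset of $\mathbb R^n_+$ *$S$-invariant* if it is closed, upward closed, and preserved by all $U$-moves with $U\subsetneq S$ recoverable. Let $\mathcal A_S$ be the smallest $S$-invariant set containing $\mathbf 1$. The set $S$ is *recoverable* if some $q\in\mathcal A_S$ has $q_S=0$. Finally,

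$$
\mathcal D^\star=\{\lambda\succ0:\ \mathcal M\text{ is recoverable}\}.
$$

The definition is deterministic and involves neither $\eta$ nor $\tau$. Positive multiples of $S$-invariant sets are $S$-invariant.

**Lemma 1 (Basic properties).**

(a) If some $q\in\mathcal A_S$ has $\|q_S\|<1$, then $S$ is recoverable.

(b) If $U\subseteq S$ is recoverable, then $\mathcal A_S$ contains a point that vanishes on $U$.

(c) If $U$ is recoverable, $m\notin U$, and some $z\in\Lambda(U)$ has $z_U\succeq\lambda_U$ and $z_m>\lambda_m$, then $U\cup\{m\}$ is recoverable.

Part (c) recovers queues one at a time. For two movements, this describes the region up to its boundary.

**Proposition 1 (Two movements).** If $n=2$, then

$$
\mathcal D(\{1\})\cup\mathcal D(\{2\})\subseteq\mathcal D^\star\subseteq\overline{\mathcal D}(\{1\})\cup\overline{\mathcal D}(\{2\}).
$$

The union appears without a convex hull because changing the watched queue requires draining a long one. A similar union describes the asynchronous multiple-access channel (Hui and Humblet, 1985). Appendix A proves both statements.

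## 4 Network Stability

### 4.1 Information carried by long and short queues

Two lemmas connect the sets $\Lambda(U)$ to the stochastic network. Both use Assumptions 1 and 2.

**Lemma 2 (Long queues are uninformative).** Fix $\eta>0$, $\tau$ and $\epsilon>0$. There are $\ell$ and $\Theta$ such that, for every controller and time $t$, some $\mathcal F_t$-measurable $z\in\Lambda(\{m:Q_m(t)<\Theta\})$ satisfies

$$
\big\|\mathbb E[Q(t+\ell)-Q(t)\mid\mathcal F_t]-\ell(\lambda-z)\big\|\le\epsilon\ell .
$$

**Lemma 3 (Short queues are informative).** Fix $U$, $z\in\Lambda(U)$ and $\theta<\infty$. There is a rule for a block of $B\sim\tau^{1.1}$ slots, with $B$ depending only on $\tau$, such that $\|Q_U(t)\|\le\theta B$ implies

$$
\frac{Q(t+B)}{B}\preceq\Big(\frac{Q(t)}B+\lambda-z\Big)^++e\mathbf 1 .\tag{1}
$$

Here $e\ge0$ and $\mathbb E[e^2\mid\mathcal F_t,\widehat Q(t)]\le\delta_\tau^2$, where $\delta_\tau\to0$ as $\tau\to\infty$. If $\eta=0$, no bound on $Q_U(t)$ is needed.

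The scales explain why Lemma 3 is possible. Buffering one mode takes a queue of order $\tau$, whereas averaging can detect the response of queues nearly as long as $\tau^{3/2}$. Appendix B gives the proofs.

### 4.2 The limiting stability region

**Theorem 1 (Limiting stability region).** Suppose Assumptions 1 and 2 hold.

(a) If $\eta>0$ and $\lambda\notin\operatorname{cl}\mathcal D^\star$, then for every $\tau$ and every controller,

$$
\liminf_{t\to\infty}\|Q(t)\|/t>0\quad\text{almost surely}.
$$

(b) If $\eta>0$ and $\lambda\in\mathcal D^\star$, a strongly stabilizing controller exists for all sufficiently large $\tau$.

(c) If $\eta=0$, the conclusion of (b) holds for every $\lambda\in\mathcal D^\circ_{\rm phy}$.

Up to boundary points, the demands that become stabilizable as $\tau\to\infty$ are therefore $\mathcal D^\circ_{\rm phy}$ at zero noise and $\mathcal D^\star$ at every positive noise level. In this model, no improvement of the controllers or analysis of Tan et al. can certify a demand outside $\operatorname{cl}\mathcal D^\star$.

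The main obstacle in (a) is that a controller may keep all queues short for a long time, and is well informed while it does. The proof shows by induction that each nonrecoverable set eventually escapes for good, as long as the other queues stay long. It then cannot act as a sensor for a larger set. For (b), the moves in Definition 1 are converted into nested clearing routines. Appendices C.1 and C.2 contain the arguments.

### 4.3 Comparison with pressure-based rules

Consider an isolated intersection with $R=0$ and at most one green. Call a controller *pressure-like* if, for some $\kappa\in(0,1]$, it serves $m$ only when $\widehat Q_m\ge\kappa\|\widehat Q\|$.

Point-estimate MP is pressure-like. So are the Stochastic, DR and Set Regret rules and the two absolute-pressure rules of Tan et al. Indeed, every scenario pressure of $m$ lies between two fixed positive multiples of $\widehat Q_m$. A movement with a sufficiently small relative reading thus has lower pressure, and higher regret, than the longest one in every scenario. The same bounds hold for conditional expected pressure given the entire observation history, which is the ideal benchmark in their analysis.

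**Proposition 2 (Pressure-like rules).** At such an intersection, under Assumptions 1 and 2 with $\eta>0$, no pressure-like controller is strongly stabilizing for any $\tau$ if $\lambda\notin\overline{\mathcal D}(\emptyset)$.

These rules keep the queues comparable, so all of them become uninformative together. Appendix C.3 makes this precise.

The resulting gap can be large. Let the mode $i$ be uniform on $\mathcal M$, with $c_i=1$ and all other services equal to $\beta<1$. Let $y$ be constant and $\lambda=\rho\mathbf 1/n$. Pressure-like rules fail when $\rho>(1+(n-1)\beta)/n$. In contrast, a controller watching $U$ can serve $i$ in each mode $i\in U$, and serve a chosen $m\notin U$ otherwise. Lemma 1(c) then gives $\lambda\in\mathcal D^\star$ for every $\rho<1$. The ratio tends to $n$ as $\beta\to0$.

## 5 Analytical Examples

### 5.1 Joint errors can remove almost all capacity

Movement 1 feeds movement 2 at a second intersection, and $\mathcal S=\{0,1\}^2$. Fix $K>2$, let $c_2=2/(K+2)$, and use three modes.

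| Mode | Probability | $c_1$ | $r_{12}$ |
|---|---|---|---|
| 1 | $K/(K+2)$ | $1$ | $1$ |
| 2 | $1/(K+2)$ | $K$ | $1/K$ |
| 3 | $1/(K+2)$ | $K$ | $1$ |

**Proposition 3 (Joint errors).** Let $\lambda=\rho(K,1)/(K+2)$ with $4/(K+2)<\rho<1$. Then $\lambda\in\mathcal D^\circ_{\rm phy}$. If $\eta>0$ and $y$ is constant, every controller has linear queue growth for every $\tau$. If instead the queue readings, the service estimates or the routing estimates are exact, all of $\mathcal D^\circ_{\rm phy}$ is stabilizable, each demand for sufficiently large $\tau$.

*Proof.* Serving movement 1 only in mode 2, and movement 2 always, gives $z=(K,1)/(K+2)\succ\lambda$.

Now let $y$ be constant, and let $\sigma_i$ be the green fraction of movement 1 in mode $i$. Row 1 does not distinguish modes 2 and 3, and row 2 does not distinguish modes 1 and 2. With either row alone, $\sigma_2\le\sigma_1+\sigma_3$. The flow into movement 2 is then at least

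$$
\frac{K(\sigma_1+\sigma_3)}{K+2}\ge\frac{K(\sigma_1+\sigma_2+\sigma_3)}{2(K+2)}=\frac{z_1}2 .
$$

Hence $z_1/2+z_2\le c_2<\rho/2=\lambda_1/2+\lambda_2$. Proposition 1 and Theorem 1(a) give instability.

If $c_1$ is known, row 2 determines the mode. If $r_{12}$ is known, row 1 does. In both cases Proposition 1 and Theorem 1(b) apply. Exact readings are covered by Theorem 1(c). ∎

The service and routing errors here are large, but the queue error can be arbitrarily small.

### 5.2 Networks without routing

Take two conflicting movements with $c_1,c_2$ independent and uniform on $\{1,3\}$, and constant $y$. Serving movement 1 when $c_1=3$, and movement 2 otherwise, gives $(3/2,1)\in\Lambda(\{1\})$. By symmetry, $(1,3/2)\in\Lambda(\{2\})$. However, $2z_1+3z_2\le\mathbb E\max(2c_1,6)=6$ on $\Lambda(\{1\})$, and symmetrically on $\Lambda(\{2\})$. The midpoint $(5/4,5/4)$ violates both inequalities. By Proposition 1, $\operatorname{cl}\mathcal D^\star$ is not convex.

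**Proposition 4 (The factor one half).** If $R=0$, then $\frac12\mathcal D^\circ_{\rm phy}\subseteq\mathcal D^\star$. No larger constant is valid, even for two movements.

*Proof.* Let $2\lambda\prec z\in\Lambda(\mathcal M)$, with $z$ attained by $\sigma$. Given $U$ and $m\notin U$, replace $\sigma$ by its conditional expectation given $f_U$. This preserves $z_U$. Averaging the result with the rule that always serves $m$ gives $z'\in\Lambda(U)$ with $z'_U\succeq z_U/2$ and $z'_m\ge\mathbb Ec_m/2\ge z_m/2$. Repeated use of Lemma 1(c) proves the inclusion.

For tightness we truncate a distribution of the kind used in the two-envelope paradox (Nalebuff, 1989). Take two conflicting movements, constant $y$, and an integer $K\ge2$. For $0\le i<K$, give each of the service pairs $(K^i,K^{i+1})$ and $(K^{i+1},K^i)$ probability $\alpha K^{-i}$, where $\alpha$ normalizes. Serving the faster movement gives $z=\alpha K^2\mathbf 1$.

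For each of the $K+1$ values $v$ of $c_1$, both $\mathbb E[c_1;c_1=v]$ and $\mathbb E[c_2;c_1=v]$ are at most $\alpha(K+1)$. Thus $z_1+z_2\le\alpha(K+1)^2$ on $\Lambda(\{1\})$, and likewise on $\Lambda(\{2\})$. By Proposition 1, the retained fraction on the diagonal is at most $\frac12(1+1/K)^2$. ∎

### 5.3 Rotating the watched queue

For three movements, the union in Proposition 1 no longer describes the region.

**Proposition 5 (Rotation).** There is a three-movement network and a demand $\lambda\in\mathcal D^\star$ such that $\lambda\notin\overline{\mathcal D}(U)$ for every $U\ne\mathcal M$.

*Proof.* Index the movements modulo 3 and allow at most one green. The mode $(i,b)$ is uniform on $\mathbb Z_3\times\{0,1\}$, and $y=i$. Set

$$
(c_i,c_{i+1},c_{i+2})=(1/2,\,7/6,\,1),\qquad r_{i+1,i}=b,
$$

with no other routing. When $y=i$, the bit $b$ appears only in row $i$. Let $\lambda=(1+\beta)\mathbf 1/3$ with $0<\beta<1/48$.

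Suppose by symmetry that $0\notin U$, and take $(w_0,w_1,w_2)=(7/6,\,49/36,\,1)$. When $y=i$, serving $i+2$ contributes $w_{i+2}$ to $w\cdot Ns$. Serving $i$ contributes $w_i/2\le w_{i+2}$. For $i=1,2$, serving $i+1$ contributes at most $\frac76w_{i+1}=w_{i+2}$. For $i=0$ the bit is hidden, so serving $1$ contributes on average $\frac76(w_1-w_0/2)=\frac{49}{54}<w_2$. Hence $w\cdot z\le w\cdot\mathbf 1/3<w\cdot\lambda$ on $\Lambda(U)$.

Every singleton is recoverable, since $\mathbb Ec_i=8/9$. While watching $\{i\}$, serve $y+2$ when $y\ne i$. In mode $(i,0)$, serve $i+1$. In mode $(i,1)$, serve $i$ with probability $4\beta$ and $i+2$ otherwise. In the coordinates $(i,i+1,i+2)$, this gives

$$
3(\lambda-z)=\big(0,\ -(\tfrac7{12}-\beta),\ \tfrac12+3\beta\big).
$$

This $\{i\}$-move transfers backlog from $i+1$ to $i+2$ and multiplies it by $(\frac12+3\beta)/(\frac7{12}-\beta)<1$. Start from a point of $\mathcal A_{\mathcal M}$ with $q_0=0$ and apply the moves for $i=0,1,2,0,\dots$. The points converge to zero, so $0\in\mathcal A_{\mathcal M}$. ∎

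## 6 Conclusion

Under relative queue errors, congestion removes the information needed to track service and routing conditions. For the hidden-mode model studied here, $\mathcal D^\star$ bounds the capacity of every controller and is attained as the mode becomes persistent. Pressure-based control can be far below this limit, and the limit can itself be far below physical capacity.

Three restrictions remain. The exact region at a fixed $\tau$ is not determined. The stabilizing controller is centralized and knows the model, and we give no efficient procedure for testing membership in $\mathcal D^\star$. Finally, the converse concerns the sensors in Assumption 2. Accurate discharge counts can supply the missing information, so Proposition 3 indicates when they may be worth more than any reduction of relative queue noise short of zero.

## Appendix A Proofs for Recoverable Sets

**Proof of Lemma 1.** (a) By upward closure, $\rho\mathbf 1+v\in\mathcal A_S$ for some $\rho\in(0,1)$ and $v\succeq0$ with $v_S=0$. The set $\{p\succeq0:\rho p+v\in\mathcal A_S\}$ contains $\mathbf 1$. It is $S$-invariant because

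$$
(\rho p+v+\rho t(\lambda-z))^+\preceq\rho(p+t(\lambda-z))^++v .
$$

Hence $\rho\mathcal A_S+v\subseteq\mathcal A_S$. Iterating and taking the limit gives $v/(1-\rho)\in\mathcal A_S$.

(b) If $U=\emptyset$, use $\mathbf 1$. Otherwise $\mathcal A_S$ is $U$-invariant and so contains $\mathcal A_U$.

(c) Apply (b) with $S=U\cup\{m\}$, and then make a sufficiently long $U$-move with $z$. ∎

**Proof of Proposition 1.** Let $\lambda\in\mathcal D(\{1\})$. Then $\lambda_1<\mathbb Ec_1$, so $\{1\}$ is recoverable by always serving movement 1. Lemma 1(c) shows that $\mathcal M$ is recoverable. The case of $\{2\}$ is symmetric.

Now let $\lambda$ lie outside both sets $\overline{\mathcal D}(\{i\})$. Separation gives nonzero $w^i\succeq0$ with $w^i\cdot(\lambda-z)>0$ on $\Lambda(\{i\})\supseteq\Lambda(\emptyset)$. The set

$$
\{q\succeq0:\ w^i\cdot q\ge w^i\cdot\mathbf 1\text{ for }i=1,2\}
$$

is preserved by $\emptyset$-moves. In an $\{i\}$-move, $z_i\ge\lambda_i$ forces the other coordinate of $z$ below its demand, so the move can only increase $q$. The set is therefore $\mathcal M$-invariant. It contains $\mathbf 1$ but not $0$. ∎

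## Appendix B Proofs of the Information Lemmas

**Proof of Lemma 2.** Condition on $\mathcal F_t$, let $U=\{m:Q_m(t)<\Theta\}$, and require $\Theta\ge\bar c\ell$. Define the effective phase by $\tilde s_m=\min\{s_m,Q_m/c_m\}$. Assumption 1 gives $\tilde s\in\operatorname{co}\mathcal S$, and

$$
Q(u+1)-Q(u)=A(u)-N(X(u))\tilde s(u).
$$

For $m\notin U$, we have $\tilde s_m=s_m$ throughout $t\le u<t+\ell$.

Consider an auxiliary system in which the reading of each $m\notin U$ during this block is $[1+\eta\zeta_m(u)]Q_m(t)$. The queues in $U$ evolve through the rows $N_U$, which include $c_U$. By induction on $u$, the auxiliary $\tilde s(u)$ is therefore a function of arrivals, noise, the controller's randomization and $f_U(X(t)),\dots,f_U(X(u))$.

Suppose that the last redraw in $(t,u]$ occurs at time $v$. Then $X(u)=X(v)$ has law $\pi$ and is independent of earlier modes, arrivals, noise and randomization. It affects $\tilde s(u)$ only through $f_U(X(v))$. The conditional mean of $N(X(u))\tilde s(u)$ thus belongs to $\Lambda(U)$.

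The expected number of slots before the first redraw is at most $\tau$, and $\|N\tilde s\|\le n\bar c$. The auxiliary mean net service over the block is consequently within $2n\bar c\tau/\ell$ of $\Lambda(U)$. Choose $\ell$ to make this at most $\epsilon/2$.

Choose $J$ so that, with probability at least $1-\epsilon/(8n\bar c)$, total arrivals in the block are at most $J$. On that event, $|Q_m(u)/Q_m(t)-1|\le(J+n\bar c\ell)/\Theta$ for $m\notin U$. The variable $1+\eta\zeta$ has a density, and dilation is continuous in $L^1$. The total variation distance between a true and an auxiliary reading therefore tends to zero uniformly as $\Theta\to\infty$.

Give both systems the same modes, arrivals and randomization, and couple their at most $n\ell$ readings successively. For large $\Theta$, the systems agree throughout the block with probability at least $1-\epsilon/(4n\bar c)$. Their mean net services then differ by at most $\epsilon/2$. ∎

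**Proof of Lemma 3.** Let $w=\lceil\tau^{0.8}\rceil$, $F=\lceil\tau^{0.9}\rceil$ and $B=F\lceil\tau^{0.2}\rceil$. Divide the block into frames of length $F$, and let $\sigma$ attain $z$. All estimates below are uniform in the initial history.

*Identification.* Begin each frame with $\lceil2\bar cw/\min_m\lambda_m\rceil$ all-red slots. With probability tending to one, every queue then holds at least $\bar cw$ vehicles. Next, for each movement $a$, use three consecutive windows of length $w$: all red, only $a$ green, and all red. This test takes $O(w)=o(F)$ slots.

For $b\in U$, let $\Delta_{ba}$ be the average reading of $b$ in the third window minus its average in the first. The probability of a redraw in the frame is at most $F/\tau\to0$. If there is no redraw and the queues were sufficiently filled, then

$$
2\lambda_b-\Delta_{ba}/w=N_{ba}(X)+\text{arrival error}+\text{reading error}.
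$$

The arrival error has root mean square $O(w^{-1/2})$. The reading error is a sum of martingale differences. Since $\mathbb EQ_b^2=O(B^2)$ throughout the block, its root mean square is $O(\eta Bw^{-3/2})=O(\tau^{-0.1})$. It vanishes for every queue size if $\eta=0$.

Rounding to the finitely many possible values therefore identifies $f_U(X)$ with probability tending to one. For the rest of the frame, draw phases independently with the corresponding mean $\sigma$.

*Averaging.* Couple these phases with ideal phases $s^\circ(u)$ of mean $\sigma(X(u))$. They differ in $o(B)$ slots in expectation. The means of $A(u)-N(X(u))s^\circ(u)$ approach $\lambda-z$, and their covariances decay, geometrically with ratio $1-1/\tau$. Each partial sum thus has mean squared deviation $O(\tau B)=o(B^2)$ from its linear trend.

Put $G(u)=A(u)-N(X(u))s(u)$ and count time from the start of the block. Service increments are bounded and cumulative arrivals are monotone. Applying the preceding bounds on successively finer finite grids gives

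$$
e:=\frac{\bar c}B+\frac2B\max_{i\le B}\Big\|\sum_{u<i}\big(G(u)-\lambda+z\big)\Big\|\longrightarrow0
$$

in probability. The convergence also holds in $L^2$, because $e$ has a uniformly bounded fourth moment.

Actual inflows are at most potential inflows, so $Q_m(u+1)\le\max\{Q_m(u),\bar c\}+G_m(u)$. Iteration yields

$$
Q_m(B)\le\bar c+\max\Big\{Q_m(0)+\sum_{u<B}G_m(u),\ \max_{i<B}\sum_{i\le u<B}G_m(u)\Big\},
$$

which implies (1). ∎

## Appendix C Proofs for Network Stability

Put $L=\|\lambda\|+n\bar c+1$.

### C.1 The converse

Let $\lambda\notin\operatorname{cl}\mathcal D^\star$. Choose $\epsilon\in(0,1)$ such that $\lambda'=\lambda-2\epsilon\mathbf 1$ is positive and outside $\mathcal D^\star$. In this subsection, moves and recoverability refer to $\lambda'$.

**Lemma 4 (Bounded fluid paths).** Let $S$ be nonrecoverable, let $0<f\le\infty$, and let $q:[0,f)\to[0,2]^S$ be Lipschitz. Write $Z(t)=\{m\in S:q_m(t)=0\}$. Suppose that:

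(i) $Z(t)$ is a recoverable proper subset of $S$ for all $t\in(0,f)$;

(ii) for almost every $t$, $\dot q(t)\succeq(\lambda'+\epsilon\mathbf 1-z)_S$ for some $z\in\Lambda(Z(t))$.

Then $f<\infty$, and $q(t)$ does not tend to zero as $t\uparrow f$.

*Proof.* Define $p_S(t)=e^{-\epsilon t/2}q(t)$, and $p_m(t)=1+Lt$ for $m\notin S$. Since $q\preceq2\cdot\mathbf 1$, condition (ii) gives $\dot p\succeq e^{-\epsilon t/2}(\lambda'-z)$ almost everywhere. By convexity, if $a<b$ and $Z(t)\subseteq U$ on $[a,b]$, then

$$
p(b)\succeq p(a)+h(\lambda'-z)\quad\text{for some }h>0,\ z\in\Lambda(U).\tag{2}
$$

We claim that, for $0<a\le b<f$, every $S$-invariant set $\mathcal B$ containing $p(a)$ contains $p(b)$. Use induction on $\max_{[a,b]}|Z(t)|$. Let $t_0$ be the last time in $[a,b]$ with $p(t_0)\in\mathcal B$, and suppose $t_0<b$. Put $U=Z(t_0)$ and choose $t_1\in(t_0,b]$ with $Z(t)\subseteq U$ on $[t_0,t_1]$.

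Suppose first that $Z(t)=U$ for some $t\in(t_0,t_1]$, as always happens when $U=\emptyset$. Inequality (2) on $[t_0,t]$ forces $z_U\succeq\lambda'_U$. Thus $p(t)$ dominates the result of a $U$-move from $p(t_0)$ and lies in $\mathcal B$, a contradiction.

Otherwise $|Z(t)|<|U|$ on $(t_0,t_1]$. For each $\rho>1$, continuity gives $\rho p(t)\succeq p(t_0)$ for $t>t_0$ close enough to $t_0$. The induction hypothesis, applied to $\rho^{-1}\mathcal B$ on $[t,t_1]$, gives $\rho p(t_1)\in\mathcal B$. Letting $\rho\downarrow1$ gives $p(t_1)\in\mathcal B$, again a contradiction. This proves the claim.

Fix $a\in(0,f)$. By (i) and Lemma 1(b), $\beta p(a)\in\mathcal A_S$ for some $\beta>0$. The claim and Lemma 1(a) now give $\|q(t)\|\ge e^{\epsilon t/2}/\beta$ for all $t\in[a,f)$. Both conclusions follow. ∎

Take $\ell$ and $\Theta$ from Lemma 2. Put $P(k)=Q(k\ell)/\ell$ and $\theta=\Theta/\ell$. Then

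$$
P(k+1)-P(k)=\lambda-z(k)+d(k)+M(k+1)-M(k).\tag{3}
$$

Here $z(k)\in\Lambda(\{m:P_m(k)<\theta\})$ and $\|d(k)\|\le\epsilon$, and $M$ is a martingale whose increments have bounded conditional variance.

**Lemma 5 (Escape).** For each nonrecoverable $S$, there are $\kappa,\gamma,C>0$ with the following property. For every controller, finite stopping time $k_0$ and integer $T\ge1$, the conditional probability at $k_0$ of the event

$$
\|P_S(k_0+T)\|<\kappa T\quad\text{and}\quad P_m(k)\ge\theta\ \text{ for all }m\notin S,\ k_0\le k\le k_0+T\tag{4}
$$

is at most $CT^{-\gamma}$.

*Proof.* Use induction on $|S|$. Let $\kappa_0$, $\gamma_0\le1$ and $C_0$ be common constants for the nonrecoverable proper subsets of $S$. Let $\nu$ be the first $k\ge k_0$ at which a coordinate of $P$ outside $S$ is below $\theta$. The construction below stops at $\nu$, and stopping does not count as failure.

*Step 1: one doubling.* Fix an integer $j$. A *stage* starts at a stopping time $k$ and has size $r=\|P_S(k)\|\ge j$. It succeeds when $\|P_S\|$ reaches $2r$. It fails if, without having succeeded, the norm drops below $r/j$ or $\lceil jr\rceil$ blocks elapse. Define $E_j$ to be the event that both of the following hold:

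- $\|M(k+i)-M(k)\|\le r/j$ for all $i\le\lceil jr\rceil$.
- For no nonrecoverable $U\subsetneq S$ does the event (4) for $U$, with constant $\kappa_0$, occur between two of the grid times $k+i\lceil r/j\rceil$, $0\le i\le j^2$.

Doob's inequality and the induction hypothesis bound the conditional probability of $E_j^c$ by $C_jr^{-\gamma_0}$.

We claim that for some $j$, no stage fails on $E_j$. Otherwise choose for each $j$ a failing realization in $E_j$, of size $r_j\ge j$ and duration $f_jr_j$. Rescale it to

$$
q^j(t)=P_S(k+\lfloor r_jt\rfloor)/r_j,\qquad 0\le t\le f_j .
$$

By (3), $q^j$ is within $(L+1)/j$ of an $L$-Lipschitz path. Also $\|q^j(0)\|=1$, $\|q^j\|\le2$ and $\liminf f_j>0$. Pass to a locally uniform subsequential limit and stop it at its first zero. We obtain a nowhere-zero Lipschitz path $q$ on $[0,f)$, bounded by 2, such that either $f=\infty$ or $q(t)\to0$ as $t\uparrow f$.

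Fix $b\in(0,f)$ and put $U=Z(b)\subsetneq S$. On a small interval around $b$, the coordinates of $q$ in $S\setminus U$ are bounded away from zero. For large $j$, all coordinates of $P$ outside $U$ are therefore at least $\theta$ during the corresponding blocks. Summing (3) and using the closedness and convexity of $\Lambda(U)$ gives condition (ii) of Lemma 4 whenever $q$ is differentiable at $b$.

If $U$ were nonrecoverable, take $a<b$ in this interval and grid times converging to $a$ and $b$. The definition of $E_j$ would give $\|q_U(b)\|\ge\kappa_0(b-a)>0$, which is false. So condition (i) also holds, and Lemma 4 gives a contradiction. Fix $j$ as in the claim. A stage of size $r$ then fails with conditional probability at most $C_jr^{-\gamma_0}$.

*Step 2: repeated doubling.* Choose $K\ge j$ with $\sum_{i\ge0}C_j(2^iK)^{-\gamma_0}\le1/2$. An *attempt* first waits one block and fails if then $\|P_S\|<K$. Otherwise it runs consecutive stages until one fails. A new attempt begins after each failure.

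Since $Q(t+1)\succeq A(t)$, the initial block is passed with conditional probability at least some $p_0>0$. Each attempt thus fails with conditional probability at most $1-p_0/2$. It fails in a stage of size at least $\sqrt T$ with probability $O(T^{-\gamma_0/2})$.

Stage sizes at least double, and a stage of size $r$ lasts at most $2jr$ blocks. The stages of one attempt up to and including size $r$ therefore last at most $4jr$ blocks in total. Consider the first $J=\lceil T^{\gamma_0/4}\rceil$ attempts. Outside an event of probability

$$
(1-p_0/2)^J+O(JT^{-\gamma_0/2})=O(T^{-\gamma_0/4}),
$$

an attempt that never fails begins within $J(1+4j\sqrt T)$ blocks. For large $T$, its first stage begins by time $k_0+T/2$.

If $\nu>k_0+T$, the stage in progress at $k_0+T$ has size $r\ge T/(8j)$. Hence $\|P_S(k_0+T)\|\ge r/j\ge T/(8j^2)$. Enlarging $C$ covers small $T$. ∎

**Proof of Theorem 1(a).** Apply the construction to $S=\mathcal M$, for which $\nu=\infty$. Almost surely some attempt never fails, and the last estimate gives $\liminf_k\|P(k)\|/k>0$. Within a block, each queue decreases by at most $\bar c\ell$. ∎

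### C.2 The stabilizing controller

Now put $P(k)=Q(kB)/B$, and let recoverability refer to $\lambda$. At each block boundary, the readings provide numbers

$$
u_U=\frac{\|\widehat Q_U\|}{(1-\eta)B}\in\big[\|P_U\|,\ \chi\|P_U\|\big].
$$

To *play* $(U,z)$ means to use the rule of Lemma 3 for one block. A *routine* uses these numbers to choose plays from a finite list. It plays $(U,z)$ only when $\|P_U\|$ is below a fixed finite threshold. Thus (1) holds in every block, and no coordinate increases by more than $L+e$.

The next lemma is deterministic. It uses only (1) and the bounds on $u_U$, so its constants do not depend on $\tau$. Write $\mathcal E$ for the sum of the disturbances $e$ during a routine. Bounds are asserted whenever $\mathcal E$ is finite. An unfinished run can be continued with zero disturbances, so duration bounds also hold for initial segments, with $\mathcal E$ replaced by the disturbance so far.

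**Lemma 6 (Clearing).** For every recoverable $S$, there are constants $b_S,C_S$ and a routine $\mathrm{Clear}_S$ that, from any state $P$, lasts at most $C_S(1+\|P_S\|+\mathcal E)$ blocks and ends with $\|P_S\|\le b_S$.

*Proof.* Use induction on $|S|$, with the empty routine for $S=\emptyset$. Call $q\in\mathbb R^n_+$ *attainable* if, for every $\delta>0$, there are a constant $C$ and routines indexed by $u\ge1$ with the following properties. They share one list of plays and one threshold. Started with $\|P_S\|\le u$, the routine with index $u$ lasts at most $C(u+\mathcal E)$ blocks and ends with

$$
P_S\preceq uq_S+\big(\delta u+C(1+\mathcal E)\big)\mathbf 1 .\tag{5}
$$

The attainable points form a closed, upward closed set containing $\mathbf 1$. We show that this set is preserved by a move $(U,z,t)$ with $U\subsetneq S$ recoverable.

Let $q$ be attainable with $q_U=0$. Run its routine with tolerance $\delta'$. Then repeat the following $\lceil ut\rceil$ times: call $\mathrm{Clear}_U$ if $u_U>\chi(b_U+1)$, and then play $(U,z)$. Each such play has $\|P_U\|\le\chi(b_U+1)$. Since $z_U\succeq\lambda_U$, it increases $\|P_U\|$ by at most $e$.

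The first call starts with $\|P_U\|\le\delta'u+O(1+\mathcal E)$. Every later call starts with $b_U+1<\|P_U\|\le b_U+\mathcal E'$, where $\mathcal E'$ is the disturbance since the previous call ended. In particular $\mathcal E'>1$. Its duration is therefore at most $C_U(2+b_U)\mathcal E'$, plus $C_U$ times the disturbance during the call. All calls together take at most $C_U\delta'u+O(1+\mathcal E)$ blocks.

The map $g(p)=(p+\lambda-z)^+$ is monotone and satisfies $g(p+a\mathbf 1)\preceq g(p)+a\mathbf 1$ for $a\ge0$. Its $i$-th iterate on $\mathbb R_+^n$ is $(p+i(\lambda-z))^+$. The final state consequently satisfies

$$
P_S\preceq u\,(q+t(\lambda-z))^+_S+\big((1+LC_U)\delta'u+O(1+\mathcal E)\big)\mathbf 1 .
$$

Choosing $\delta'=\delta/(1+LC_U)$ proves (5) for the new point, and the duration is $O(u+\mathcal E)$.

Hence all of $\mathcal A_S$ is attainable, including a point with $q_S=0$. Take its routines with $\delta=1/(4\chi)$ and $C\ge1$, and put $b_S=4\chi C$. Define $\mathrm{Clear}_S$ as follows: while $u_S>b_S$, run the routine with index $u=u_S$.

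If round $i$ starts with $\|P_S\|=p_i$ and has disturbance $\mathcal E_i$, then $p_i>4C$, and (5) gives $p_{i+1}\le p_i/2+C\mathcal E_i$. Thus $\sum_ip_i\le2p_0+2C\mathcal E$, and there are finitely many rounds. Summing their durations, each at most $C(\chi p_i+\mathcal E_i)$, completes the proof. ∎

**Proof of Theorem 1(b) and (c).** For (b), repeat cycles that consist of one play of $(\emptyset,0)$ followed by $\mathrm{Clear}_{\mathcal M}$. Every cycle starts from a bounded state. Let $T$ be its length in blocks. By Lemma 6, for a constant $C$ independent of $\tau$,

$$
k\le C\Big(1+\sum_{i<k}e(i)\Big)\qquad\text{for all finite }k\le T .
$$

Only finitely many plays and thresholds occur, so Lemma 3 applies with a common $\delta_\tau\to0$. Take $\tau$ large enough that $C\delta_\tau\le1/2$. Write $\sum_{i<k}e(i)\le\delta_\tau k+M(k)$, where $M$ is a martingale with conditional increment variances at most $\delta_\tau^2$.

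For $T'=\min\{T,K\}$ we obtain $T'\le2C(1+M(T'))$. Optional stopping gives

$$
\mathbb ET'\le2C,\qquad \mathbb ET'^2\le8C^2(1+2C\delta_\tau^2).
$$

Letting $K\to\infty$ bounds the second moments of $T$ and of the cycle's disturbance $\mathcal E$, uniformly in the past.

During a cycle, $\|P\|\le O(1)+LT+\mathcal E$. The expected sum of $\|P(k)\|$ over a cycle is therefore uniformly bounded. The first $K$ blocks lie in the first $K$ cycles, so $\sum_{k<K}\mathbb E\|P(k)\|=O(K)$. Expected queues increase by at most $LB$ within a block, and strong stability follows.

For (c), choose $z\in\Lambda(\mathcal M)$ with $z\succeq\lambda+\epsilon_0\mathbf 1$ and $\epsilon_0>0$. When $\eta=0$, (1) holds for $(\mathcal M,z)$ in every state. Playing it until $\|P\|\le1$ reduces the norm by at least $\min\{1,\epsilon_0\}-e$ per block. This routine satisfies the conclusion of Lemma 6, and the same cycle argument applies. ∎

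### C.3 Pressure-like rules

**Proof of Proposition 2.** Separation gives $\epsilon>0$ and $w\succeq0$ with $\sum_mw_m=1$ such that $w\cdot(\lambda-z)\ge2\epsilon$ on $\Lambda(\emptyset)$. Take $\ell$ and $\Theta$ from Lemma 2, and let $H$ be large. With positive probability, all queues exceed $2H$ at time $\ell$.

From then on, let $\nu$ be the first block boundary with $w\cdot Q<H$. Before $\nu$, we have $\|Q\|\ge H-\bar c\ell$ in every slot. A served queue must hold at least $\kappa\|Q\|/\chi$ vehicles. No queue can therefore fall below $\kappa(H-\bar c\ell)/\chi-\bar c$, which exceeds $\Theta$ for large $H$.

By Lemma 2, $w\cdot Q$ has drift at least $\epsilon\ell$ per block until $\nu$. Its martingale part $M$ has bounded increment variance. The Hájek–Rényi inequality gives

$$
\Pr\{|M(k)|\ge H+\epsilon\ell k/2\text{ for some }k\}=O\Big(\sum_{k\ge1}(H+\epsilon\ell k/2)^{-2}\Big)=O(1/H).
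$$

For large $H$, there is thus positive probability that $\nu=\infty$ and $w\cdot Q$ grows linearly. This rules out strong stability. ∎
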